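# A Sharp Limit on Adaptive Rollout Allocation in RLHF Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a post-trained language model requires splitting a budget between prompts and rollouts. Tang, Chen and He (2026) derive rules for this split that give every prompt the same number of rollouts. We determine how far these rules can be improved by adapting to the observed rewards. For binary rewards, an oracle that knows each prompt's pass rate can gain an unbounded factor. Nevertheless, for every distribution of pass rates, we prove that (1) adaptivity gains nothing over one rollout per prompt when prefill is free; and (2) for any costs, it improves on the square-root allocation rule by at most

$$\kappa=\max_{z>0}\,(1+1/z)(1-e^{-z})=1.2984\ldots$$

This constant is optimal. The bounds hold at every budget for unbiased evaluators, and in the local asymptotic minimax sense for all evaluators. Once a rollout can contribute three values, as with a clipped KL penalty or a comparison of two checkpoints, the gain is unbounded.

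## 1 Introduction

The value of a policy trained by reinforcement learning from human feedback (RLHF) is estimated by sampling prompts and then sampling rollouts for each prompt. Tang et al. (2026) bound the resulting error and turn their bounds into budget rules. They recommend one rollout per prompt under uniform costs, and a square-root rule when prefill and decoding are charged separately.

These rules minimise a bound or a variance over designs with a fixed number of rollouts. An evaluator can do more: it can abandon prompts that keep failing, revisit uncertain ones, and combine the results nonlinearly. This paper gives lower bounds that cover all such strategies. Two difficulties arise.

*Unequal variances.* The reward variance may be concentrated on a few prompts. The classical lower bound lets the evaluator find those prompts for free, and is too small by an unbounded factor.

*Dependent stopping.* The rewards that decide how long a prompt is sampled also enter the estimate. A sharp bound must account for this double use.

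We handle both by reducing the problem to two pass rates and proving two new inequalities for stopped Bernoulli sequences. The results are:

1. *A sharp constant.* With binary rewards, adaptivity saves at most $1-1/\kappa<23\%$ of the budget of the square-root rule. An explicit rule approaches this saving.
2. *Exact optimality of one rollout.* Adaptivity can help if and only if prefill has positive cost.
3. *Failure beyond two values.* No constant bound survives for three-valued contributions.

As a practical consequence, a fixed number of rollouts chosen from the cost ratio alone is within a factor of two of every adaptive evaluator of a binary reward.

## 2 Related Work

**Fixed allocation.** The square-root rule in Corollary 5 of Tang et al. (2026) is the classical optimum for two-stage sampling (Cochran, 1977). Xiao (2026) uses the same observation model as ours and measures two-batch designs against the best fixed number of rollouts. The lower bound there concerns designs that discard the first batch. We bound how far the fixed benchmark itself lies from the best adaptive evaluator.

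**Oracle and adaptive allocation.** Neyman (1934) allocation samples each unit in proportion to its standard deviation, and the inequality of Wolfowitz (1947) makes it a lower bound for unbiased sequential sampling. Armstrong (2022) proves efficiency bounds of Neyman type for adaptive experiments. Medin et al. (2019) estimate many Bernoulli parameters individually. They show that the oracle gain can be arbitrarily large, and that stopping rules approach the oracle allocation under Beta priors. Nguyen et al. (2026) allocate training rollouts from predicted pass rates. To our knowledge, no earlier result limits the adaptive gain for the population mean to a universal constant.

**Sequential estimation.** DeGroot (1959) studies optimal sampling plans at a single Bernoulli parameter. Lee and Valiant (2021) estimate the fraction of high-bias coins in a population, where adaptivity gains a logarithmic factor. Sampling further only after a success is the design of Salehi and Smith (2005), and the accompanying unbiased estimator goes back to Girshick et al. (1946). We show that this design attains the extremal constant.

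**Techniques.** Our reduction to one prompt follows the simulation argument of Lee and Valiant (2021). Lemma 2 starts from the moment bound on relative entropy of Nishiyama and Sason (2020). Lemma 6 uses the duality familiar from optimal design (Elfving, 1952).

## 3 Preliminaries

**RLHF evaluation.** The clipped objective of Tang et al. (2026) is the mean of $r(X,Y)-\beta\ell_\theta^\tau(X,Y)$. Here $X\sim\rho$, $Y\sim\pi_\theta(\cdot\mid X)$, and $\ell_\theta^\tau$ is $\log(\pi_\theta/\pi_{\rm ref})$ clipped to $[-\tau,\tau]$. Except in Section 5.3, we estimate its reward term for $r\in\{0,1\}$.

A prompt has pass rate $P=\mathbb E[r(X,Y)\mid X]$. The law $G$ of $P$ is the *population*. Write $u_p=p(1-p)$ and

$$\mu=\mathbb E P,\qquad \sigma_{\rm p}^2=\operatorname{Var}P,\qquad \sigma_{\rm r}^2=\mathbb E u_P,$$

so that $\sigma_{\rm p}^2+\sigma_{\rm r}^2=\mu(1-\mu)$.

**Fixed allocation.** A prompt costs $c_{\rm p}\ge0$ and a rollout costs $c_{\rm d}>0$. Let $c=c_{\rm p}/c_{\rm d}$. Averaging $K$ rollouts on each of $n$ prompts gives variance $\sigma_{\rm p}^2/n+\sigma_{\rm r}^2/(nK)$. The best product of cost and variance is

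$$V(G)=\inf_{K\ge1}\,(c_{\rm p}+c_{\rm d}K)\Big(\sigma_{\rm p}^2+\frac{\sigma_{\rm r}^2}{K}\Big).$$

As in Tang et al., $K$ is real here, and the optimum is the square-root rule $K=\max\{1,\sqrt c\,\sigma_{\rm r}/\sigma_{\rm p}\}$. Thus $V=(\sqrt{c_{\rm p}}\sigma_{\rm p}+\sqrt{c_{\rm d}}\sigma_{\rm r})^2$ if $c\sigma_{\rm r}^2\ge\sigma_{\rm p}^2$, and $V=(c_{\rm p}+c_{\rm d})\mu(1-\mu)$ otherwise. In particular, $V$ is weakly continuous in $G$.

**Adaptive evaluators.** At each step, an *evaluator* opens a new prompt and draws its first rollout, draws another rollout of an opened prompt, or stops. It decides from the past rewards and a private seed. It opens at least one prompt and has an arbitrary finite cap on its total number of rollouts.

Its output $\hat\mu$ is any function of the transcript of prompt indices and rewards. It is *unbiased* if $\mathbb E_G\hat\mu=\mu(G)$ for all $G$. We write $\bar n$ for its expected number of prompts and $\bar n\bar K$ for its expected number of rollouts.

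**Single-prompt rules.** A *rule* is a bounded, possibly randomised stopping time $N\ge1$ for the rewards $Z_1,Z_2,\ldots$ of one prompt. Let $W=(Z_1,\ldots,Z_N)$ and $C(N)=c_{\rm p}+c_{\rm d}\mathbb E_GN$. For a statistic $T=T(W)$, put

$$K_p=\mathbb E_pN,\qquad v_p=\operatorname{Var}_pT,\qquad \psi(p)=\mathbb E_pT.$$

We call $T$ *calibrated* at $p\in(0,1)$ if $\psi(p)=p$ and $\psi'(p)=1$. Throughout, $\gamma=\kappa-1$.

## 4 Main Results

Complete proofs are in Appendix C.

### 4.1 Decomposing an Evaluator

Call $G$ *regular* if it has finitely many atoms $p_1,\ldots,p_m$, all in $(0,1)$, with positive weights $w_j$ summing to one. Parametrise it by $\xi=(w_1,\ldots,w_{m-1},p_1,\ldots,p_m)$. Let $G(\omega)$ be the probability that a prompt's rewards begin with the word $\omega$. Define

$$S(\omega)=\nabla_\xi\log G(\omega),\qquad I(N)=\mathbb E_G[S(W)S(W)^\top],$$

$$\Phi(A)=\sup_h\,\{2h^\top\nabla_\xi\mu-h^\top Ah\}.$$

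The quantity $\Phi(A)$ is the Cramér–Rao bound for $\mu$ under information matrix $A$.

**Lemma 1 (Information decomposition).** *For every regular $G$ and every evaluator, there is a rule $N$ with $\mathbb E_GN=\bar K$ such that the transcript has Fisher information $\bar n I(N)$.*

### 4.2 Bounds for Two Pass Rates

Wolfowitz's inequality gives $K_pv_p\ge u_p$ at each pass rate separately. The next lemma links two pass rates.

**Lemma 2 (Cross inequality).** *If $T$ is calibrated at distinct $a,b\in(0,1)$, then for every $\epsilon>0$,*

$$K_a\Big[\kappa v_b+\gamma(b-a)^2+\Big(\gamma+\frac{\gamma^2}{\epsilon}\Big)v_a\Big]\ge(1-\epsilon)u_b.$$

**Proof sketch.** An accurate statistic separates $a$ from $b$, which forces a large relative entropy between the two laws of $W$. That entropy is proportional to $K_a$. A suitable weight in the Cauchy–Schwarz inequality makes the resulting bound linear in the variances.

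**Remark 1.** Accuracy at $b$ must be paid for with rollouts at $a$, even when prompts of type $a$ have almost no variance. The oracle bound omits this cost.

**Lemma 3 (Two-point bound with constant $\kappa$).** *Let $G$ have two atoms, and let $T$ be calibrated at both. With $\bar K=\mathbb E_GN$,*

$$\kappa\operatorname{Var}_GT\ge\sigma_{\rm p}^2+\sigma_{\rm r}^2/\bar K.$$

**Lemma 4 (Two-point bound per rollout).** *Under the same conditions, $\bar K\operatorname{Var}_GT\ge\mu(1-\mu)$.*

**Proof sketch.** Lemma 3 combines Lemma 2 with Wolfowitz's inequality. For Lemma 4, we perturb the atoms and their weights so that, after an initial success, revealing the prompt's type adds no information. It remains to control an initial run of failures, which we do by convexity.

### 4.3 Bound for a Single Prompt

**Lemma 5 (Single-prompt bound).** *For every regular $G$ and every rule $N$, with $\bar K=\mathbb E_GN$,*

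$$\Phi(I(N))\ge\max\Big\{\frac1\kappa\Big(\sigma_{\rm p}^2+\frac{\sigma_{\rm r}^2}{\bar K}\Big),\ \frac{\mu(1-\mu)}{\bar K},\ \sigma_{\rm p}^2\Big\}.$$

**Proof sketch.** Fix the rule and the statistic, and reweight the atoms while preserving $\bar K$. Any violation persists at a vertex of this polytope, and a vertex has at most two atoms.

### 4.4 Finite-Budget Lower Bound

**Theorem 1 (Unbiased evaluators).** *For every unbiased evaluator and every population $G$,*

$$\operatorname{Var}_G\hat\mu\ \ge\ \max\Big\{\frac1\kappa\Big(\frac{\sigma_{\rm p}^2}{\bar n}+\frac{\sigma_{\rm r}^2}{\bar n\bar K}\Big),\ \frac{\mu(1-\mu)}{\bar n\bar K}\Big\}.$$

**Remark 2.** The evaluator may have been tuned for this particular $G$. The classical oracle bound is $\sigma_{\rm p}^2/\bar n+(\mathbb E\sqrt{u_P})^2/(\bar n\bar K)$. For $G=(1-\eta)\delta_0+\eta\delta_b$ and fixed $\bar K$, its ratio to our bound tends to zero as $\eta,b\to0$.

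### 4.5 Local Minimax Lower Bound

Allowing bias does not remove the obstruction. Define

$$L(G)=\max\big\{V(G)/\kappa,\ \ c_{\rm p}\sigma_{\rm p}^2+c_{\rm d}\,\mu(1-\mu)\big\}.$$

**Lemma 6 (Least favourable path).** *Let $G$ be regular and $0<\Lambda<L(G)$. There are a direction $h$ with $h^\top\nabla\mu=1$ and a number $s_0>0$ such that, for all rules $N$ and all $|s|\le s_0$,*

$$h^\top I_s(N)h\le C_s(N)/\Lambda.$$

*The subscript $s$ denotes evaluation at $\xi+sh$.*

**Theorem 2 (All evaluators).** *Let $G$ be any population and $\mathcal U$ any weak neighbourhood of it. For each $B$, let $\hat\mu_B$ come from an evaluator whose expected cost is at most $B$ throughout $\mathcal U$. Then*

$$\liminf_{B\to\infty}\ B\sup_{G'\in\mathcal U}\mathbb E_{G'}\big(\hat\mu_B-\mu(G')\big)^2\ \ge\ L(G)\ \ge\ \frac{V(G)}\kappa.$$

### 4.6 A Matching Construction

Fix integers $1\le k\le D$. Draw $k$ rollouts, and return $T=0$ if all fail. Otherwise continue to $D$ rollouts, count the successes $M$, and return

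$$T=\frac{M/D}{1-\binom{D-M}{k}\big/\binom Dk}.$$

The evaluator averages $T$ over independent prompts.

**Theorem 3 (Sharpness).** *This evaluator is unbiased. Let $c>0$, $b=c/(c+k^2)$ and $G=(1-\eta)\delta_0+\eta\delta_b$. As $\eta\to0$ and then $D\to\infty$, both ratios*

$$\frac{\sigma_{\rm p}^2+\sigma_{\rm r}^2/\bar K}{\operatorname{Var}_GT}\qquad\text{and}\qquad\frac{V(G)}{C(N)\operatorname{Var}_GT}$$

*converge to*

$$\Gamma_k(c)=\Big(1+\frac kc\Big)\Big(1-\Big(1+\frac c{k^2}\Big)^{-k}\Big).$$

*Moreover, $\sup_k\Gamma_k(c)\to\kappa$ as $c\to\infty$. Hence no smaller universal constant can replace $\kappa$ in Theorem 1 or Theorem 2.*

**Remark 3.** Moderate cost ratios already come close to the limit: $\Gamma_7(10)>1.23$.

## 5 Special Cases

### 5.1 Free prefill

**Corollary 1 (Uniform costs).** *If $c=0$, one rollout per prompt attains $L(G)$ for every $G$. If $c>0$, there is a population on which an adaptive evaluator has a product of cost and variance strictly below $V(G)$.*

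The uniform-cost baseline of Tang et al. was obtained by minimising an upper bound. Corollary 1 shows that, for binary rewards, it is exactly optimal at every population.

### 5.2 Observable prompt features

Suppose prompts fall into finitely many observable groups, such as topics or predicted difficulty levels. Group $g$ has known probability $\rho_g$ and unknown population $G_g$. The evaluator chooses the group of each new prompt and opens at least one prompt in every group.

**Corollary 2 (Grouped prompts).** *If $\hat\mu$ is unbiased for $\sum_g\rho_g\mu(G_g)$, then*

$$\operatorname{Var}\hat\mu\ge\frac1\kappa\sum_g\rho_g^2\Big(\frac{\sigma_{{\rm p},g}^2}{\bar n_g}+\frac{\sigma_{{\rm r},g}^2}{\bar n_g\bar K_g}\Big).$$

The sum is the variance formula for a fixed stratified design with the same expected counts. Prompt features may give large savings, but reacting to rewards adds at most a further factor $\kappa$.

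### 5.3 Three-valued contributions

For a general per-rollout contribution $Z$, define $V$ using $\sigma_{\rm p}^2=\operatorname{Var}\mathbb E[Z\mid X]$ and $\sigma_{\rm r}^2=\mathbb E\operatorname{Var}(Z\mid X)$.

**Proposition 1 (Unbounded gain).** *For every $c\ge0$ and integer $D\ge2$, there are a three-valued instance and a single-prompt estimator, unbiased on all instances, such that*

$$\frac{V}{C(N)\operatorname{Var}T}\ge\frac{D}{2(c+2)}.$$

*The instance can be realised as $r-\beta\ell_\theta^\tau$ for any $\beta,\tau>0$. It can also be realised as the difference of the binary rewards of two checkpoints.*

## 6 Practical Implications

### 6.1 Where adaptivity can pay

For the mean binary reward of one policy, savings above 23% over the tuned square-root rule require information beyond the observed rewards. Proposition 1 shows that no such ceiling applies to KL estimation or checkpoint comparison.

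### 6.2 Choosing the number of rollouts without tuning

The square-root rule needs the two variance components. Corollary 4 of Tang et al. offers $K=\max\{1,c^{2/3}\}$, which does not. However, when $\sigma_{\rm p}=0$ and $c\ge1$, its product of cost and variance is $(1+c^{1/3})V$. A linear rule avoids this loss.

**Corollary 3 (Tuning-free allocation).** *For $K_0=\lfloor c\rfloor+1$ and every $G$,*

$$(c_{\rm p}+c_{\rm d}K_0)\big(\sigma_{\rm p}^2+\sigma_{\rm r}^2/K_0\big)\le2L(G).$$

That $K\approx c$ competes well with other fixed designs is known; see, for example, Xiao (2026). Corollary 3 extends the comparison to all adaptive evaluators.

## 7 Conclusions

For binary rewards, the largest improvement that adaptive rollouts can make over the square-root rule is exactly $\kappa=1.2984\ldots$, and there is none when prefill is free. For three-valued contributions the improvement is unbounded.

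The lower bounds concern squared error, and evaluators that observe rewards and group labels. They do not cover information extracted from the text or log-probabilities of responses. At a fixed $c>0$, our results place the largest gain between $\sup_k\Gamma_k(c)$ and $\min\{\kappa,1+c\}$; its exact value remains open.

# Supplementary Material

## A Notation

| Symbol | Meaning |
|---|---|
| $G,\ \mu$ | Law of the pass rate $P$, and its mean |
| $\sigma_{\rm p}^2,\ \sigma_{\rm r}^2$ | Variance between prompts and within prompts |
| $\bar n,\ \bar n\bar K$ | Expected numbers of prompts and rollouts |
| $N,\ W,\ T$ | Rule, stopped reward word, and statistic |
| $u_p,\ K_p,\ v_p$ | $p(1-p)$, $\mathbb E_pN$, and $\operatorname{Var}_pT$ |
| $I(N),\ C(N)$ | Fisher information and expected cost of a rule |
| $V,\ L$ | Fixed-design benchmark and adaptive lower bound |
| $\kappa,\ \gamma$ | The constant $1.2984\ldots$, and $\kappa-1$ |

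## B Definitions and Lemmas

**Lemma 7 (Wald's identities and Wolfowitz's inequality).** *Let $N$ be a rule, let $p,a,b\in(0,1)$, and put $M_p=\sum_{i\le N}(Z_i-p)$. Then*

$$\mathbb E_pM_p=0,\qquad \mathbb E_pM_p^2=K_pu_p,\qquad \mathbb E_p[TM_p]=u_p\psi'(p).$$

*If $T$ is calibrated at $p$, then $K_pv_p\ge u_p$. The laws $Q_a,Q_b$ of $W$ under $a,b$ satisfy*

$$\mathrm{KL}(Q_a\|Q_b)\le K_a(b-a)^2/u_b.$$

*Proof.* The first two identities follow from optional stopping. The third holds because $M_p/u_p$ is the score of $W$, and Cauchy–Schwarz then gives $K_pv_p\ge u_p$. By optional stopping, $\mathrm{KL}(Q_a\|Q_b)$ is $K_a$ times the relative entropy of one reward. The latter is at most the $\chi^2$ divergence $(b-a)^2/u_b$. ∎

**Lemma 8 (Nishiyama and Sason, 2020, Theorem 1).** *For distributions $Q,Q'$ with the same finite support,*

$$\mathrm{KL}(Q\|Q')=\int_0^1s\sum_\omega\frac{(Q(\omega)-Q'(\omega))^2}{(1-s)Q(\omega)+sQ'(\omega)}\,ds.$$

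**Lemma 9 (Sion, 1958).** *Let $\mathcal A$ be a compact convex subset of a Euclidean space. If $f(A,h)$ is continuous, convex in $A\in\mathcal A$ and concave in $h\in\mathbb R^d$, then $\min_A\sup_hf=\sup_h\min_Af$.*

**Lemma 10 (van Trees inequality; Gill and Levit, 1995).** *Consider positive probability mass functions on a finite set, smooth in $s\in[-s_0,s_0]$, with Fisher information $\mathcal J(s)$. Let $\mu(s)$ be smooth and $f(s)=s_0^{-1}\cos^2(\pi s/(2s_0))$. Every estimator satisfies*

$$\int\mathbb E_s(\hat\mu-\mu(s))^2f(s)\,ds\ge\frac{\big(\int\mu'f\big)^2}{\int\mathcal Jf+\pi^2/s_0^2}.$$

## C Proofs

### C.1 Information decomposition

*Proof of Lemma 1.* Let $W_i$ be the word observed on prompt $i$, empty if that prompt is never opened. A transcript has probability $\prod_iG(W_i)$ times a factor that does not depend on $G$. Its score is therefore $\sum_iS(W_i)$.

Given the past, a prompt with current word $\omega$ produces the next reward $z$ with probability $G(\omega z)/G(\omega)$. Since

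$$\sum_zG(\omega z)S(\omega z)=\nabla G(\omega)=G(\omega)S(\omega),$$

the running score of each prompt is a martingale starting at zero. Only one of these martingales moves at each step, so they are orthogonal. The information is thus $\sum_i\mathbb E[S(W_i)S(W_i)^\top]$.

Generate all reward sequences independently in advance. The event $O_i$ that prompt $i$ is opened depends only on the seed and on the sequences of the other prompts. Treat these, conditioned on $O_i$, as private randomness. The number of rollouts of prompt $i$ is then a rule $N_i$, and the $i$th summand equals $\Pr(O_i)I(N_i)$.

Let $N$ follow $N_i$ with probability $\Pr(O_i)/\bar n$. Then $\mathbb E_GN=\bar K$, and the information is $\bar nI(N)$. ∎

### C.2 The constant $\kappa$

*Proof of Lemma 2.* The derivative of $(1+1/z)(1-e^{-z})$ has the sign of $1+z+z^2-e^z$. The maximiser is therefore the unique positive root $z_\star$ of $e^z=1+z+z^2$, which lies in $(1.79,1.8)$. Substituting,

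$$\kappa=\frac{(1+z_\star)^2}{1+z_\star+z_\star^2},\qquad\gamma=\frac{z_\star}{1+z_\star+z_\star^2}>0.29.$$

Put $t_0=1/(z_\star+z_\star^2)$ and $\varphi(t)=1/(z_\star(t_0+t))$. Direct integration gives

$$\int_0^1\varphi=\frac{\log(1+1/t_0)}{z_\star}=1,\qquad\int_0^1\varphi^2=\frac1{z_\star^2t_0(1+t_0)}=\kappa,$$

$$\int_0^1t\varphi(t)^2\,dt=\frac1{z_\star}-t_0\kappa=\gamma.$$

Since $(t_0+t)^2\ge4t_0t$, we also have $t\varphi(t)^2\le(1+z_\star)/(4z_\star)<2/5$.

The claim is trivial for $\epsilon\ge1$, so let $\epsilon<1$. Write $\Delta=b-a$ and $R_s=(1-s)Q_a+sQ_b$. Under $R_s$, the variance of $T$ is $(1-s)v_a+sv_b+s(1-s)\Delta^2$. Applying Cauchy–Schwarz to $\Delta=\sum(T-\mathbb E_{R_s}T)(Q_b-Q_a)$ gives

$$\sum\frac{(Q_a-Q_b)^2}{R_s}\ge\frac{\Delta^2}{(1-s)v_a+sv_b+s(1-s)\Delta^2}.$$

By Lemmas 7 and 8, with $t=1-s$,

$$\frac{K_a}{u_b}\ge\int_0^1\frac{dt}{F(t)},\qquad F(t)=v_b+t\Delta^2+\frac t{1-t}v_a.$$

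Restrict the integral to $[0,1-\epsilon]$, rescale, and apply Cauchy–Schwarz using $\int\varphi=1$:

$$\frac{K_a}{u_b}\ge(1-\epsilon)\int_0^1\frac{dt}{F((1-\epsilon)t)}\ge\frac{1-\epsilon}{\int_0^1\varphi(t)^2F((1-\epsilon)t)\,dt}.$$

The last denominator is at most

$$\kappa v_b+\gamma\Delta^2+\frac25v_a\int_0^1\frac{(1-\epsilon)\,dt}{1-(1-\epsilon)t}=\kappa v_b+\gamma\Delta^2+\frac25v_a\log\frac1\epsilon.$$

Finally, the tangent inequality $\log z\le\log5-1+z/5$ gives

$$\frac25\log\frac1\epsilon\le0.25+\frac{0.08}\epsilon\le\gamma+\frac{\gamma^2}\epsilon.\qquad∎$$

*Proof of Lemma 3.* Write $G=\alpha\delta_a+\eta\delta_b$ with $\alpha+\eta=1$, labelled so that $K_a\le K_b$. Let $\Delta=b-a$. We have $\sigma_{\rm p}^2=\alpha\eta\Delta^2$ and $\operatorname{Var}_GT=\alpha v_a+\eta v_b+\sigma_{\rm p}^2$. The claim is therefore

$$\bar K\big[\kappa\alpha v_a+\kappa\eta v_b+\gamma\alpha\eta\Delta^2\big]\ge\alpha u_a+\eta u_b.$$

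Use $\bar K\ge K_a$ on the first and third terms, and $\bar K=\alpha K_a+\eta K_b$ on the second. The left side is at least

$$\alpha K_av_a+\kappa\eta^2K_bv_b+\alpha\eta K_a\Big[\kappa v_b+\gamma\Delta^2+\frac\gamma\eta v_a\Big].$$

Choose $\epsilon=\gamma\eta/\alpha$, so that $\gamma+\gamma^2/\epsilon=\gamma/\eta$. By Lemmas 7 and 2, the last display is at least

$$\alpha u_a+\kappa\eta^2u_b+\eta(\alpha-\gamma\eta)u_b=\alpha u_a+\eta u_b.\qquad∎$$

### C.3 The bound per rollout

*Proof of Lemma 4.* Write $G=\alpha\delta_a+\eta\delta_b$, now with $a<b$. Put $\Delta=b-a$ and $U=\mu(1-\mu)$. By exchanging successes with failures and $T$ with $1-T$, we may assume $a+b\le1$. Then $u_a\le u_b$.

**Step 1: a test variable.** Let $q_b=\min\{1,\sqrt{U/u_b}\}$, and define $q_a$ by

$$\alpha q_a(1-a)+\eta q_b(1-b)=1-\mu.$$

For $p\in\{a,b\}$, put $y_p=1-\mu-q_p(1-p)$, so that $\mathbb Ey_P=0$. Define

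$$Y=y_P+q_P\sum_{i\le N}(Z_i-P).$$

Lemma 7 and calibration give $\mathbb EY=0$ and $\mathbb E[TY]=\mathbb E[Py_P+q_Pu_P]=U$. Therefore

$$U^2\le\operatorname{Var}_GT\cdot\mathbb E\big[\mathbb E[Y\mid W,\text{seed}]^2\big].$$

It suffices to prove, for every deterministic rule, that

$$\mathbb E\big[\mathbb E[Y\mid W]^2\big]\le U\,\mathbb EN,\tag{1}$$

and then to average over the seed. With $H=y_b-y_a$, Lemma 7 gives

$$\mathbb EY^2=\alpha\eta H^2+\alpha K_aq_a^2u_a+\eta K_bq_b^2u_b.\tag{2}$$

If $u_b\le U$, then $q_a=q_b=1$ and $H=\Delta$. In that case

$$\mathbb EY^2=U+\alpha(K_a-1)u_a+\eta(K_b-1)u_b\le U\,\mathbb EN,$$

which proves (1). From now on assume $u_b>U$. Then $b+\mu<1$ and $q_b^2u_b=U$.

**Step 2: reduction to a run of failures.** Let $d=q_bb-q_aa$ and $\nu=\log\frac{1-a}{1-b}>0$. Suppose the rule stops at time $n$ on the all-zero sequence. On the word $0^n$, the two possible values of $Y$ differ by $H-nd$. This word contributes to $\mathbb E\operatorname{Var}(Y\mid W)$ the amount

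$$R(n)=\alpha\eta(1-a)^n\frac{(H-nd)^2}{\eta+\alpha e^{\nu n}}.$$

The same formula gives $R(0)=\alpha\eta H^2$. By (2),

$$\mathbb E\big[\mathbb E[Y\mid W]^2\big]\le R(0)-R(n)+\alpha K_aq_a^2u_a+\eta K_bU.\tag{3}$$

For the rule $N\equiv1$, we have $Y=1-\mu$ whenever $Z_1=1$. For that rule (3) is an equality, and $\mathbb E[Y\mid W]=Z_1-\mu$. It follows that

$$\alpha(U-q_a^2u_a)=R(0)-R(1).$$

Substituting into (3), we see that (1) follows from

$$R(0)-R(n)\le K_a\,\big(R(0)-R(1)\big).\tag{4}$$

**Step 3: convexity.** Put $\epsilon=(1-q_b)/\alpha>0$. Since $1-q_b\le1-q_b^2$ and $u_b-U=\alpha\Delta(1-b-\mu)$,

$$\epsilon\le\frac{\Delta(1-b-\mu)}{b(1-b)}\le\frac\Delta b.$$

The definition of $q_a$ gives $q_a=1+\eta\epsilon\frac{1-b}{1-a}\le1+\eta\epsilon$. Hence

$$H=\Delta+\epsilon(1-b)\le\frac{\Delta(1-\mu)}b,\qquad d\ge\Delta-\epsilon(\alpha b+\eta a)\ge\frac{\eta\Delta^2}b>0,$$

and $H-d=q_a-q_b>0$. We also have $\nu\le\Delta/(1-b)$. Since $\Delta<1-\mu$, we have $1-b=1-\mu-\alpha\Delta\ge\eta(1-\mu)$. Together these give

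$$\frac d{\nu H}\ge\eta\,\frac{1-b}{1-\mu}\ge\eta^2.\tag{5}$$

Define $g(z)=(H-zd)_+^2/(\eta+\alpha e^{\nu z})$ for $z\ge0$. This function is nonnegative, nonincreasing and continuously differentiable. For $z<H/d$, let

$$\zeta(z)=\frac d{\nu(H-zd)},\qquad\varpi(z)=\frac{\alpha e^{\nu z}}{\eta+\alpha e^{\nu z}}.$$

Then $g'/g=-\nu(2\zeta+\varpi)$, $\zeta'=\nu\zeta^2$ and $\varpi'=\nu\varpi(1-\varpi)$. Consequently,

$$g''/g=\nu^2\big[2(\zeta+\varpi)^2-\varpi\big].$$

Both $\zeta$ and $\varpi$ increase, so (5) gives $\zeta+\varpi\ge\eta^2+1-\eta\ge3/4$. Thus $2(\zeta+\varpi)^2\ge\zeta+\varpi\ge\varpi$, and $g$ is convex on $[0,\infty)$.

**Step 4: conclusion.** Let $\tilde R(i)=\alpha\eta(1-a)^ig(i)$. Then $\tilde R(i)\le R(i)$, with equality for $i=0,1$ because $H>d$. We have

$$\tilde R(i)-\tilde R(i+1)=\alpha\eta(1-a)^i\big[g(i)-g(i+1)+a\,g(i+1)\big].$$

By Step 3, the bracket is nonnegative and nonincreasing in $i$. Hence $R(0)\ge R(1)$, and summing gives

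$$R(0)-R(n)\le\big(R(0)-R(1)\big)\sum_{i=0}^{n-1}(1-a)^i.$$

For $i<n$, the rule continues after $i$ initial failures, so $\Pr_a(N>i)\ge(1-a)^i$. The sum is therefore at most $K_a$, which proves (4). ∎

### C.4 Finite-budget bound

*Proof of Lemma 5.* We may assume that $\Phi(I(N))$ is finite. Then $\nabla\mu=I(N)h$ for some $h$. Fix the statistic $T=\mu+h^\top S(W)$, with $\mu$ and $S$ evaluated at $G$. At $G$ it satisfies

$$\mathbb E_GT=\mu,\qquad\operatorname{Var}_GT=\Phi(I(N)),\qquad\nabla_\xi\mathbb E_\xi T=I(N)h=\nabla\mu.$$

Now $\mathbb E_\xi T=\sum_jw_j\psi(p_j)$. The derivatives in the atoms give $\psi'(p_j)=1$. The derivatives in the weights show that $\psi(p_j)-p_j$ does not depend on $j$, and $\mathbb E_GT=\mu$ forces it to be zero. So $T$ is calibrated at every atom, and

$$\operatorname{Var}_GT=\sigma_{\rm p}^2+\sum_jw_jv_{p_j}\ge\sigma_{\rm p}^2.$$

The other two claims both take the form $\sum_jw_jF_j\ge0$, where

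$$F_j=A\,v_{p_j}+A'(p_j-\mu)^2-u_{p_j}$$

and $(A,A')$ is $(\kappa\bar K,\gamma\bar K)$ or $(\bar K,\bar K-1)$. In both cases $A\ge\bar K$ and $A'\ge0$.

Hold the numbers $F_j$ fixed. Minimise $\sum_jw_j'F_j$ over the polytope

$$\Big\{w'\ge0:\ \sum_jw_j'=1,\ \sum_jw_j'K_{p_j}=\bar K\Big\},$$

which contains $w$. The minimum is attained at a vertex, and a vertex has at most two nonzero coordinates.

If it has one, the value is nonnegative by Wolfowitz's inequality. If it has two, note that $\sum_jw'_j(p_j-\mu)^2$ is at least the variance of the pass rate under $w'$. The value is then nonnegative by Lemma 3 or Lemma 4, respectively, applied to $w'$. ∎

*Proof of Theorem 1.* First let $G$ be regular, and let $\mathbf S$ be the score of the transcript. Unbiasedness gives $\mathbb E[(\hat\mu-\mu)\mathbf S]=\nabla\mu$. Expand $\mathbb E(\hat\mu-\mu-h^\top\mathbf S)^2\ge0$, use Lemma 1, and optimise over $h$. This yields

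$$\operatorname{Var}_G\hat\mu\ge\Phi(\bar nI(N))=\Phi(I(N))/\bar n,$$

and Lemma 5 gives the claim.

There are finitely many transcripts, and the probability of each is a polynomial in the moments of $G$. Since $\bar n\ge1$ and $\bar K\ge1$, both sides of the claimed inequality are weakly continuous in $G$. Regular populations are weakly dense, so the inequality holds for all $G$. ∎

### C.5 Local minimax bound

*Proof of Lemma 6.* Put $\lambda=1/\Lambda$, and fix $\lambda_0$ with $1/L(G)<\lambda_0<\lambda$.

For a direction $h$, let $\dot w_j$ and $\dot p_j$ be the derivatives of the weights and atoms along $\xi+sh$. Let $J$ be the index of the prompt's atom, and let $\mathcal F_n$ be generated by the seed and $Z_1,\ldots,Z_n$. At parameter $\xi+sh$, define

$$\bar S_n=\frac{\dot w_J}{w_J}+\frac{\dot p_J}{u_{p_J}}\sum_{i\le n}(Z_i-p_J),\qquad S_n=\mathbb E_s[\bar S_n\mid\mathcal F_n],\qquad\iota_j(s)=\frac{\dot p_j^2}{u_{p_j}}.$$

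Then $S_n=h^\top S(Z_1,\ldots,Z_n)$, so $i_s(N):=h^\top I_s(N)h=\mathbb E_sS_N^2$. Given $J$, the process $\bar S_n$ is a martingale whose increments have variance $\iota_J$.

**Step 1: a direction at $s=0$.** Let $\mathcal I=\{I(N)/C(N):N\text{ a rule}\}$. Randomising between two rules traces out the segment between their matrices, so $\mathcal I$ is convex. It is bounded because, for every $h$,

$$i_0(N)\le\mathbb E\bar S_N^2\le\sum_j\frac{\dot w_j^2}{w_j}+\max_j\iota_j(0)\,\mathbb EN,$$

while $C(N)\ge c_{\rm d}\mathbb EN\ge c_{\rm d}$.

By Lemma 5, $\Phi(I(N)/C(N))=C(N)\Phi(I(N))\ge L(G)$. This bound extends to the closure of $\mathcal I$. Indeed, take $A_0$ in the closure and $A_1$ in the relative interior. For $0<t<1$, the matrix $(1-t)A_0+tA_1$ lies in $\mathcal I$. Since $A_1\succeq0$,

$$L(G)\le\Phi((1-t)A_0+tA_1)\le\Phi(A_0)/(1-t),$$

and we let $t\to0$.

Lemma 9 now gives an $h$ with $2h^\top\nabla\mu-h^\top Ah\ge1/\lambda_0$ for all $A\in\mathcal I$. Hence $h^\top\nabla\mu>0$ and

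$$h^\top Ah\le2h^\top\nabla\mu-1/\lambda_0\le\lambda_0(h^\top\nabla\mu)^2.$$

Rescale $h$ so that $h^\top\nabla\mu=1$. Then

$$i_0(N)\le\lambda_0C_0(N)\quad\text{for every rule }N.\tag{6}$$

**Step 2: long runs.** Restrict $s$ to a compact interval around zero on which the weights stay positive and the atoms stay distinct and inside $(0,1)$. Let $\hat J_n$ index the atom nearest to the average of the first $n$ rewards. By Hoeffding's inequality, $\Pr_s(\hat J_n\ne J)$ decays exponentially in $n$, uniformly in $s$.

Replacing $J$ by $\hat J_n$ in $\bar S_n$ gives an $\mathcal F_n$-measurable variable. It differs from $\bar S_n$ only when $\hat J_n\ne J$, and then by $O(n)$. Since $S_n$ is the best such approximation in $L^2$,

$$\delta_n^2:=\sup_s\mathbb E_s(\bar S_n-S_n)^2\longrightarrow0.$$

At $s=0$, let $E=\{\hat J_D=j\}$ and consider the rule $N=D+D'\mathbf 1_E$. Martingale orthogonality and the triangle inequality give

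$$\sqrt{i_0(N)}\ge\big\|\mathbf 1_E(S_{D+D'}-S_D)\big\|_2\ge\sqrt{D'\,\mathbb E[\mathbf 1_E\iota_J]}-\delta_D-\delta_{D+D'}.$$

Insert this into (6) and let $D'\to\infty$, to get $\mathbb E[\mathbf 1_E\iota_J]\le\lambda_0c_{\rm d}\Pr(E)$. Letting $D\to\infty$ then gives

$$\iota_j(0)\le\lambda_0c_{\rm d}\quad\text{for every }j.\tag{7}$$

**Step 3: uniformity in $s$.** For any rule $N$ and depth $D$, define

$$Y=S_{N\wedge D}+\mathbf 1_{\{N>D\}}(\bar S_D-S_D)+(\bar S_N-\bar S_{N\wedge D}).$$

This equals $S_N$ on $\{N\le D\}$ and $\bar S_N$ otherwise, so $\mathbb E_s[Y\mid\mathcal F_N]=S_N$. The second summand has mean zero given $\mathcal F_D$, and the third has mean zero given $\mathcal F_D$ and $J$. The three summands are therefore orthogonal, and

$$i_s(N)\le i_s(N\wedge D)+\delta_D^2+\max_j\iota_j(s)\,\mathbb E_s(N-D)_+.\tag{8}$$

Put $\epsilon=(\lambda-\lambda_0)c_{\rm d}/2$, and fix $D$ with $\delta_D^2\le\epsilon$. For any rule $N'\le D$,

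$$i_s(N')-\lambda C_s(N')=\sum_{|\omega|\le D}\chi(\omega)G_s(\omega)\Big[\big(\partial_s\log G_s(\omega)\big)^2-\lambda(c_{\rm p}+c_{\rm d}|\omega|)\Big].$$

Here $\chi(\omega)\in[0,1]$ is the probability that the rule, when fed $\omega$, stops exactly at its end. These functions of $s$ are equicontinuous over all such rules. By (6), they are at most $-2\epsilon$ at $s=0$.

Choose $s_0$ so that they are at most $-\epsilon$ for $|s|\le s_0$. By (7), we may also require $\iota_j(s)\le\lambda c_{\rm d}$ on this interval. Then (8) gives

$$i_s(N)\le\lambda C_s(N\wedge D)+\lambda c_{\rm d}\,\mathbb E_s(N-D)_+=\lambda C_s(N).\qquad∎$$

*Proof of Theorem 2.* Take a regular $G_0$ in the interior of $\mathcal U$, a number $0<\Lambda<L(G_0)$, and $\epsilon\in(0,1)$. Apply Lemma 6 at $G_0$. Shrink $s_0$ so that $G_s\in\mathcal U$ and $\frac d{ds}\mu(G_s)\ge1-\epsilon$ for $|s|\le s_0$.

By Lemma 1 at $G_s$, the evaluator's Fisher information for $s$ is

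$$\bar n\,i_s(N)\le\bar n\,C_s(N)/\Lambda\le B/\Lambda.$$

Lemma 10 gives

$$\sup_{G'\in\mathcal U}\mathbb E_{G'}(\hat\mu_B-\mu(G'))^2\ge\frac{(1-\epsilon)^2}{B/\Lambda+\pi^2/s_0^2}.$$

Multiply by $B$ and let $B\to\infty$. Then let $\epsilon\to0$, $\Lambda\to L(G_0)$ and $G_0\to G$, using the weak continuity of $L$. ∎

### C.6 Sharpness

*Proof of Theorem 3.* Generate all $D$ rewards in advance, and let $M$ be their sum. Given $M\ge1$, the denominator of $T$ is the probability that the first $k$ rewards contain a success. Hence $\mathbb E[T\mid M]=M/D$, and $T$ is unbiased. The denominator is at least $M/D$, so $0\le T\le1$.

Let the pass rate be $b$, and put $\varrho=1-(1-b)^k$. The rule continues with probability $\varrho$, and on that event $T\to b/\varrho$ almost surely as $D\to\infty$. By bounded convergence, $\mathbb E_bT^2\to b^2/\varrho$.

For fixed $D$ and $\eta\to0$,

$$\bar K\to k,\qquad\frac{\operatorname{Var}_GT}\eta\to\mathbb E_bT^2,\qquad\frac{\sigma_{\rm p}^2}\eta\to b^2,\qquad\frac{\sigma_{\rm r}^2}\eta=b(1-b).$$

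The first ratio therefore tends to $\big(1+\frac{1-b}{bk}\big)\varrho$, which equals $\Gamma_k(c)$. Since $\sqrt{c(1-b)/b}=k$, we also have

$$V(G)/\eta\to(c_{\rm p}+c_{\rm d}k)\big(b^2+b(1-b)/k\big),$$

so the second ratio has the same limit.

For $k=\lceil c/z_\star\rceil$ and $c\to\infty$, we obtain $\Gamma_k(c)\to(1+1/z_\star)(1-e^{-z_\star})=\kappa$. Theorem 1 gives $\Gamma_k(c)\le\kappa$ for all $k$ and $c$. This proves the limit, and sharpness in Theorem 1.

For Theorem 2, use $\lfloor B/\sup_{\mathcal U}C(N)\rfloor$ prompts. Both $C(N)$ and $\operatorname{Var}T$ are weakly continuous in the population. As $\mathcal U$ shrinks, the left side of Theorem 2 thus approaches $C(N)\operatorname{Var}_GT$. ∎

### C.7 Special cases and budget allocation

*Proof of Corollary 1.* If $c=0$, then $L(G)=c_{\rm d}\mu(1-\mu)$. This is the product of cost and variance at $K=1$. If $c>0$, apply Theorem 3, noting that $\Gamma_2(c)=1+2c/(c+4)^2>1$. ∎

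*Proof of Corollary 2.* Suppose first that every $G_g$ is regular. The proof of Lemma 1 shows that the scores of different prompts are orthogonal. The information is therefore block diagonal, with blocks $\bar n_gI(N_g)$ for rules satisfying $\mathbb EN_g=\bar K_g$. The argument for Theorem 1 gives

$$\operatorname{Var}\hat\mu\ge\sum_g\rho_g^2\,\Phi_g(I(N_g))/\bar n_g,$$

where $\Phi_g$ is $\Phi$ at $G_g$. Apply Lemma 5 to each block, and extend to all populations by continuity. ∎

*Proof of Proposition 1.* Fix $z_0\in\mathbb R$ and $\delta>0$, and let $\eta=1/D$. With probability $1-\eta$, a prompt is *quiet* and always gives $Z=z_0$. Otherwise it is *noisy* and gives $z_0-\delta,\ z_0,\ z_0+\delta$ with probabilities $\frac14,\frac12,\frac14$. Then $\sigma_{\rm p}=0$ and $V=c_{\rm d}\eta\delta^2/2$.

If $Z_1=z_0$, stop and return $z_0$. Otherwise draw $D-1$ more rollouts and return the average of all observed values that differ from $z_0$. On any prompt, given which positions differ from $z_0$, those values are independent with mean $\mathbb E[Z\mid Z\ne z_0]$. So the estimator is unbiased on all instances.

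On our instance, $\mathbb EN\le2$ and

$$\operatorname{Var}T=\frac{\eta\delta^2}2\,\mathbb E\frac1{1+\mathrm{Bin}(D-1,\frac12)}=\frac{\eta\delta^2(1-2^{-D})}D.$$

This gives the stated ratio.

For the first realisation, take $r\equiv0$. Let $\pi_\theta$ give probabilities $\frac14,\frac12,\frac14$ to three responses. Assign them log ratios $\ell=(0,\frac\tau2,\tau)$ on noisy prompts and $\ell=(\frac\tau2,\frac\tau2,\frac\tau2)$ on quiet prompts. Set $\pi_{\rm ref}=\pi_\theta e^{-\ell}$ on these responses, and put its remaining mass on a fourth. Then $z_0=-\beta\tau/2$ and $\delta=\beta\tau/2$.

For the second, let both checkpoints have pass rate $0$ on quiet prompts and $\frac12$ on noisy prompts, with independent rollouts. Then $z_0=0$ and $\delta=1$. ∎

*Proof of Corollary 3.* Since $c<K_0\le c+1$, the left side equals

$$c_{\rm d}\Big[(c+K_0)\sigma_{\rm p}^2+\Big(1+\frac c{K_0}\Big)\sigma_{\rm r}^2\Big]\le2c_{\rm d}\big[(c+1)\sigma_{\rm p}^2+\sigma_{\rm r}^2\big].$$

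The right side equals $2\big[c_{\rm p}\sigma_{\rm p}^2+c_{\rm d}\mu(1-\mu)\big]$, which is at most $2L(G)$. ∎
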